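# Generalization without weakness in AdaBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

Kutin and Niyogi bounded the generalization error of $T$ rounds of AdaBoost under two assumptions on the base learner: that it is $\lambda$-$L_1$-stable, and that it is weak. Their bound grows as $2^{T^2}$. We remove the second assumption. For every distribution, AdaBoost on $m$ examples generalizes for $(1-o(1))\ln m/\ln(\lambda\ln m)$ rounds. When $\lambda$ exceeds an absolute constant, this threshold is sharp, including the leading constant. If the learner does have weakness $W>0$, we reduce the stability constant of AdaBoost to $2^{O(T)}$, answering their open question. Its growth rate per round is of order $2^{1/W}$, and this too is sharp.

## 1 Introduction

We determine how long AdaBoost can be run with a stable base learner before it overfits. We show that stability of the base learner is by itself enough for generalization. Weakness is needed only to make the boosted classifier stable, and we quantify its effect. None of our bounds refers to VC dimension.

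Most analyses of AdaBoost [6], including margin analysis [14], depend on the capacity of the base class. Kutin and Niyogi [10] instead use algorithmic stability, following Bousquet and Elisseeff [1]. They assume that the base learner is $\lambda$-$L_1$-stable and has weakness $W=2\epsilon_*>0$. Roughly, the second assumption says that no hypothesis the learner can produce has training error below $W$. Their main theorem [10, Theorem 5.8] states that, for large $m$ and almost all training sets, AdaBoost is $\beta$-stable with
$$\beta=\frac2m\sum_{t=1}^T\frac{2^{t^2+1}(\lambda+1)^t}{\epsilon_*^{2t-1}}.\tag{1}$$
They deduce a generalization bound, and ask whether the dependence on $T$ can be reduced to $2^{O(T)}$.

The step from stability to generalization has since been sharpened by Feldman and Vondrák [3, 4], by Bousquet, Klochkov and Zhivotovskiy [2], and by Nguyen-Cung and Nguyen [12]. These results take $\beta$ as an input. Combined with (1), they still require weakness and $2^{\Omega(T^2)}$ examples. Gao and Zhou [7] treat discrete-valued base learners through a different notion, approximation stability. We know of no published improvement of (1).

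Weakness is an awkward assumption. It depends on the unknown distribution, and it fails as soon as the learner is capable of one perfect hypothesis. Yet no better estimate of $\beta$ can remove it. We will see that, already for $T=2$, the quantity $m\beta$ cannot be bounded in terms of $\lambda$ and $T$ alone.

Our main result is Theorem 5.8. Its first part bounds the generalization error of AdaBoost for every $L_1$-stable learner, every distribution and every $m\ge2$. For fixed $\lambda$, accuracy and confidence, it shows that $T^{(1+o(1))T}$ examples suffice. The proof has three parts:

1. Lemma 5.4: If the step sizes of AdaBoost are prescribed in advance, then the sum of the influences of all the examples is bounded, although a single example may have constant influence.
2. Lemma 5.5: Consequently, all runs with moderate step sizes generalize simultaneously.
3. Lemma 5.7: If AdaBoost ever takes a very large step, then the error of its output is controlled by a run with moderate step sizes.

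The rest of Theorem 5.8 concerns weak learners. For any $0<\epsilon<W$, we replace (1) by
$$\beta=\frac3m(5\lambda+5)^T\min\left\{2^{T/\epsilon},\ 2^{T(T-1)/2}\epsilon^{-T}\right\}.\tag{2}$$
We also prove a generalization bound in which the exponential factor is only $(1+\lambda/\epsilon)^T$.

In Section 6 we give lower bounds. Theorem 6.1 shows that both terms in the minimum in (2) reflect real behavior. Theorem 6.2 shows that, without weakness, overfitting can begin asymptotically where our guarantee ends.

Several ingredients come from earlier work. The product formula for the normalizers is due to Freund and Schapire [6]. Lemma 5.3 refines the one-round estimates of [10]. The recursion in Lemma 5.4 resembles that of Hardt, Recht and Singer [8] for gradient descent. Foster et al. [5] combine stability with uniform convergence over a data-dependent family, as we do in Lemma 5.5. Theorem 6.2 is in the spirit of the examples of Nissim et al. [13], in which procedures that generalize separately overfit when composed.

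## 2 Preliminaries

We work in the framework of [10]. We fix notation in Section 2.1 and recall the notions of stability in Section 2.2. As in [10], we leave questions of measurability aside.

### 2.1 Generalization error

Let $D$ be a distribution on $\mathcal Z=\mathcal X\times\{0,1\}$. A *hypothesis* is a map $h:\mathcal X\to[0,1]$, and its *cost* at $z=(x,y)$ is $c(h,z)=|h(x)-y|$. For a distribution $p$, we put $\mathrm{Err}_p(h)=\mathbf E_{z\sim p}\,c(h,z)$.

For $S=(z_1,\dots,z_m)$, we write $\mu_S$ for the empirical distribution and $\mathrm{Err}_S$ for $\mathrm{Err}_{\mu_S}$. We write $S^i$ for $S$ with $z_i$ deleted. The *generalization error* of a hypothesis $h$ trained on $S$ is $|\mathrm{Err}_D(h)-\mathrm{Err}_S(h)|$. We always assume $m\ge2$.

A *learner* $A$ maps each finitely supported distribution $p$ on $\mathcal Z$ to a hypothesis $f_p$. We use $\|p-q\|$ for the $L_1$ distance and $\|\cdot\|_\infty$ for the supremum norm.

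### 2.2 Definitions of stability

**Definition 2.1 ([10])** A learner is *$\lambda$-$L_1$-stable* if $\|f_p-f_q\|_\infty\le\lambda\|p-q\|$ for all $p,q$.

Since $|c(h,z)-c(h',z)|=|h(x)-h'(x)|$, it makes no difference whether we compare hypotheses or costs.

**Definition 2.2 ([10])** An algorithm is *$\beta$-stable at $S$* if replacing any one example of $S$ by any element of $\mathcal Z$ moves its output by at most $\beta$ in the supremum norm. It is *$(\beta,\delta)$-stable* if this holds with probability at least $1-\delta$ over $S\sim D^m$.

**Definition 2.3** Let $\ell(S,z)\in[0,1]$ be defined for all nonempty samples $S$ and all $z\in\mathcal Z$. We say that $\ell$ has *total influence* at most $\kappa$ if, for all $n\ge2$ and all $S\in\mathcal Z^n$,
$$\sum_{i=1}^n\|\ell(S,\cdot)-\ell(S^i,\cdot)\|_\infty\le\kappa.$$

We will construct stable algorithms by Lipschitz extension, applied separately at each $x$.

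**Lemma 2.4 (McShane [11])** *Let $U$ be a nonempty subset of a space with metric $d$. Suppose that hypotheses $h_q$, $q\in U$, satisfy $\|h_q-h_{q'}\|_\infty\le\lambda d(q,q')$. Then*
$$h_p(x)=\min\Big\{1,\ \inf_{q\in U}\big(h_q(x)+\lambda d(p,q)\big)\Big\}$$
*extends this family to the whole space, with the same Lipschitz constant.*

## 3 Stability and generalization error

We need two ways of passing from stability to generalization. The first is known.

**Theorem 3.1 (Nguyen-Cung and Nguyen [12, Corollary 1])** *Suppose an algorithm with costs in $[0,1]$ is $\beta$-stable at every $S\in\mathcal Z^m$. With probability at least $1-\delta$, its generalization error is at most*
$$e\left(33\beta\ln(e^2/\delta)+\sqrt{2\ln(e^2/\delta)/m}\right).\tag{3}$$

The second is a version, for total influence, of the sub-Gaussian bound of Feldman and Vondrák [3]. It serves only as a tool here, and we claim no priority for it. We give a direct proof.

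**Lemma 3.2** *Suppose $\ell$ has total influence at most $\kappa$. For $S\in\mathcal Z^n$, let*
$$G_\ell(S)=\mathbf E_{z\sim D}\,\ell(S,z)-\frac1n\sum_{i=1}^n\ell(S,z_i).$$
*Then, for all $\tau>0$,*
$$\Pr_{S\sim D^m}\big(|G_\ell(S)|>\tau\big)\le3\exp\left(-\frac{\tau^2m}{50(2\kappa+1)}\right).$$

**Proof:** We may assume $\tau\le1$. Write $G=G_\ell$, $\bar\kappa=2\kappa+1$, and
$$g(S,z)=\mathbf E_{z'\sim D}\,\ell(S,z')-\ell(S,z).$$

Fix $S\in\mathcal Z^n$ with $n\ge2$. Let $d_i=2\|\ell(S,\cdot)-\ell(S^i,\cdot)\|_\infty+1/n$, so that $\sum_id_i\le\bar\kappa$. Deleting one of $n$ numbers in $[0,1]$ changes their mean by at most $1/n$. Hence
$$|G(S)-G(S^i)|\le d_i,\qquad|g(S,z_i)-g(S^i,z_i)|\le d_i.$$

Put $Y=1+G/2$ and $y=1+g/2$. The function $\ln(1+v/2)$ is 1-Lipschitz on $[-1,1]$, so
$$Y(S^i)\ge e^{-d_i}Y(S),\qquad y(S^i,z_i)\ge e^{-d_i}y(S,z_i).$$
The numbers $\pi_i=y(S,z_i)/(nY(S))$ sum to 1. Each is at most $2/n$, because $y(S,z_i)\le Y(S)+\frac12\le2Y(S)$. For an integer $j\ge1$, Jensen's inequality therefore gives
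$$\frac1n\sum_iY(S^i)^{j-1}y(S^i,z_i)\ \ge\ Y(S)^j\sum_i\pi_ie^{-jd_i}\ \ge\ Y(S)^je^{-2j\bar\kappa/n}.$$

Now let $S\sim D^n$. Given $S^i$, the mean of $y(S^i,z_i)$ is 1. Thus
$$\mathbf E_{D^n}Y^j\le e^{2j\bar\kappa/n}\,\mathbf E_{D^{n-1}}Y^{j-1}.$$
For an integer $0\le k<m$, apply this with $n=m-k+j$ for $j=k,\dots,1$. Each time $j/n\le k/m$, and we obtain $\mathbf E_{D^m}Y^k\le\exp(2\bar\kappa k^2/m)$.

Let $\xi=\tau m/(10\bar\kappa)$ and $k=\lfloor\xi\rfloor$. Since $\ln(1+\tau/2)\ge2\tau/5$, Markov's inequality yields
$$\Pr(G>\tau)\le\exp\left(\frac{2\bar\kappa k^2}{m}-\frac{2k\tau}5\right)=\exp\left(-\frac{\tau^2m}{50\bar\kappa}+\frac{2\bar\kappa}m(\xi-k)^2\right).$$
As $(\xi-k)^2\le\xi$, the last term in the exponent is at most $1/5$. The same argument applies to $1-\ell$, and $2e^{1/5}<3$. ∎

## 4 Weakness

This section is not needed for the distribution-free part of our main theorem. Let $\mathcal H_m$ be the set of all $f_p$ with $p$ supported on at most $m$ points, and let $\mathrm{Err}_S(\mathcal H_m)=\inf_{h\in\mathcal H_m}\mathrm{Err}_S(h)$.

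**Definition 4.1** Following [10], the *weakness* of $A$ is
$$\mathrm{Weak}_D(A)=\liminf_{m\to\infty}\mathbf E_{S\sim D^m}\mathrm{Err}_S(\mathcal H_m).$$
We call $S\in\mathcal Z^m$ *$\epsilon$-good* if $\mathrm{Err}_S(\mathcal H_m)\ge\epsilon$.

**Lemma 4.2 (after [10])** *Let $0<\epsilon<W=\mathrm{Weak}_D(A)$. For all sufficiently large $m$, the probability that $S$ is not $\epsilon$-good is at most*
$$\delta_m=\exp(-m(W-\epsilon)^2/2).$$

**Proof:** By [10, Lemma 4.12], the probability that $\mathrm{Err}_S(\mathcal H_m)$ falls at least $\tau$ below its mean is at most $e^{-2m\tau^2}$. For large $m$, the mean is at least $(W+\epsilon)/2$. Take $\tau=(W-\epsilon)/2$. ∎

## 5 The stability and generalization of AdaBoost

We define the algorithm in Section 5.1 and bound its stability in Section 5.2. Sections 5.3 and 5.4 contain the argument that dispenses with weakness. The main theorem follows in Section 5.5. Throughout, the base learner is $\lambda$-$L_1$-stable.

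### 5.1 Definition of AdaBoost

For a finitely supported distribution $p$ and a function $F$ on $\mathcal Z$, let $p[F]$ be the distribution proportional to $pe^F$. Adding a constant to $F$ does not change $p[F]$.

Start with $F_0=0$. For $t=1,\dots,T$:

1. Let $p^t=\mu_S[F_{t-1}]$, $h_t=f_{p^t}$, and $a_t(z)=c(h_t,z)$.
2. Let $\epsilon_t=\mathrm{Err}_{p^t}(h_t)$. The *step size* is $\alpha_t=\ln\frac{1-\epsilon_t}{\epsilon_t}$ if $\epsilon_t\le\frac12$, and $\alpha_t=0$ otherwise.
3. Let $V_t=\alpha_t(a_t-\frac12)$ and $F_t=F_{t-1}+V_t$.

With $\sigma(v)=\min\{1,\max\{0,v+\frac12\}\}$, the output is
$$H_T(x)=\sigma\Big(\sum_{t=1}^T\alpha_t\big(h_t(x)-\tfrac12\big)\Big).$$
Checking the two labels separately, we see that $c(H_T,z)=\sigma(F_T(z))$.

This is the algorithm analyzed in [10], where $0<\epsilon_t\le\frac12$. Setting $\alpha_t=0$ when $\epsilon_t>\frac12$ amounts to stopping. If $\epsilon_t=0$, we set $\alpha_t=\infty$, halt, and let $H_T$ be $h_t$ rounded to $\{0,1\}$.

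We write $p^t_i=e^{F_{t-1}(z_i)}/\sum_je^{F_{t-1}(z_j)}$ for the weight of the $i$th example.

### 5.2 Bounding the behavior of AdaBoost

**Lemma 5.1** *(i) $\|p[F]-p[F']\|\le\max_{z\in\operatorname{supp}p}|F(z)-F'(z)|$.*

*(ii) If $0\le F\le\alpha$, then $\|p[F]-q[F]\|\le2e^\alpha\|p-q\|$.*

**Proof:** For (i), let $\phi=F'-F$ and $p_r=p[F+r\phi]$. The derivative of $p_r(z)$ in $r$ is $p_r(z)(\phi(z)-\mathbf E_{p_r}\phi)$. Its $L_1$ norm is at most the standard deviation of $\phi$ under $p_r$, and hence at most the maximum of $|\phi|$ on the support. Integrate over $r\in[0,1]$.

For (ii), let $w=pe^F$ and $w'=qe^F$. After normalization their distance is at most $2\|w-w'\|/\|w\|$. Here $\|w\|\ge1$ and $\|w-w'\|\le e^\alpha\|p-q\|$. ∎

The next lemma shows that weakness bounds the *average* step size by a constant independent of $T$.

**Lemma 5.2** *In every executed round $t$, and for every $i$,*
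$$p^t_i\ge\frac{2^{1-t}}m,\qquad F_{t-1}(z_i)\le\ln m.\tag{4}$$
*If $S$ is $\epsilon$-good, then all step sizes are finite, and*
$$\exp\Big(\sum_{t=1}^T\alpha_t\Big)\le\min\left\{2^{T/\epsilon},\ 2^{T(T-1)/2}\epsilon^{-T}\right\}.\tag{5}$$

**Proof:** For finite $\alpha_t$, let $N_t=\mathbf E_{p^t}e^{\alpha_ta_t}$. By convexity, $N_t\le1+\epsilon_t(e^{\alpha_t}-1)$. The right side is $2(1-\epsilon_t)$ if $\epsilon_t\le\frac12$, and 1 otherwise. Since $2\sqrt{\epsilon_t(1-\epsilon_t)}\le1$, we get $N_t\le\min\{2,e^{\alpha_t/2}\}$. Also,
$$p^{t+1}_i=\frac{p^t_ie^{\alpha_ta_t(z_i)}}{N_t},\qquad\frac1m\sum_i\exp\Big(\sum_{s\le t}\alpha_sa_s(z_i)\Big)=\prod_{s\le t}N_s.$$
The first identity gives $p_i^{t+1}\ge p_i^t/2$. The second gives $\frac1m\sum_ie^{F_t(z_i)}\le1$. This proves (4).

If $S$ is $\epsilon$-good, then $\mathrm{Err}_S(h_t)\ge\epsilon$ for all $t$. By (4), $\epsilon_t\ge2^{1-t}\epsilon$, so $e^{\alpha_t}\le2^{t-1}/\epsilon$. This gives the second bound in (5). For the first, apply Jensen's inequality to the product formula:
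$$\epsilon\sum_t\alpha_t\le\frac1m\sum_i\sum_t\alpha_ta_t(z_i)\le\ln\prod_tN_t\le T\ln2.\qquad∎$$

We now bound the stability at $S$ using only the step sizes of the run on $S$.

**Lemma 5.3** *Suppose the run on $S$ has finite step sizes $\alpha_t$. Let $S'\in\mathcal Z^m$ differ from $S$ in $j$ positions, and let $H'_T$ be the output on $S'$. Then*
$$\|H_T-H'_T\|_\infty\le\frac{3j}m(5\lambda+5)^T\exp\Big(\sum_{t=1}^T\alpha_t\Big).$$

**Proof:** Let $\rho_t=\frac{2j}m(5\lambda+5)^t\exp(\alpha_1+\dots+\alpha_t)$. The claim is trivial if $\rho_T>1$, so assume $\rho_T\le1$. Using primes for the run on $S'$, we show by induction that
$$\|p^t-p'^t\|\le\rho_{t-1},\qquad\|V_t-V'_t\|_\infty\le\rho_t.$$

The first inequality holds for $t=1$. Assume it for $t$, and write $d=\|p^t-p'^t\|$ and $r=e^{\alpha_t}$. Note that $1/\epsilon_t\le2r$. We have $\|a_t-a'_t\|_\infty\le\lambda d$, and so
$$|\epsilon_t-\epsilon'_t|\le(\lambda+\tfrac12)d\le\frac{\rho_t}{5r}\le\frac{\epsilon_t}2.$$
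In particular, the second run does not halt. On $[\epsilon_t/2,1]$, the step size is a Lipschitz function of the error, with constant at most $4/\epsilon_t\le8r$. Hence
$$\|V_t-V'_t\|_\infty\le\alpha_t\lambda d+\tfrac12|\alpha_t-\alpha'_t|\le(5\lambda+2)rd\le\rho_t.$$
By both parts of Lemma 5.1,
$$\|p^{t+1}-p'^{t+1}\|\le\|p^t[\alpha_ta_t]-p'^t[\alpha_ta_t]\|+\|p'^t[V_t]-p'^t[V'_t]\|\le(5\lambda+4)rd\le\rho_t.$$

This completes the induction. As $\sigma$ is 1-Lipschitz, $\|H_T-H_T'\|_\infty\le\sum_{t=1}^T\rho_t\le\frac54\rho_T$. ∎

### 5.3 Prescribed step sizes

The factor $e^{\alpha_t}$ in Lemma 5.3 has two sources. The step size is sensitive to $\epsilon_t$, and the replaced example may acquire a large weight. We avoid the first by fixing the step sizes. We avoid the second by summing over the examples, whose weights always total 1.

For $b\in[0,\infty)^T$, the *$b$-run* on $S$ is the procedure of Section 5.1 with $\alpha_t$ replaced by $b_t$. It never halts early. We keep the notation $p^t,a_t,V_t,F_t$.

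A *readout* is a function $\psi:\mathbb R^T\to[0,1]$ that is 1-Lipschitz in the $L_1$ norm. Given $b$ and $\psi$, we define
$$\ell_{b,\psi}(S,z)=\psi(V_1(z),\dots,V_T(z)),\qquad K(b)=\prod_{t=1}^T(1+\lambda b_t).$$

**Lemma 5.4** *The function $\ell_{b,\psi}$ has total influence at most $2K(b)-2$. Moreover, for all $b'$, $S$ and $z$,*
$$|\ell_{b,\psi}(S,z)-\ell_{b',\psi}(S,z)|\le\tfrac12K(b)\sum_t|b_t-b'_t|.$$

**Proof:** Given two runs, let $\Delta_t=\sum_{s\le t}\|V_s-V'_s\|_\infty$. Then $\|F_t-F'_t\|_\infty\le\Delta_t$, and the readouts differ by at most $\Delta_T$.

First compare the $b$-runs on $S$ and $S^i$, writing $\Delta^i_t$ for $\Delta_t$. Removing the $i$th example from $p^t$ and renormalizing gives $\mu_{S^i}[F_{t-1}]$, which is within $2p_i^t$ of $p^t$. By Lemma 5.1(i), the two inputs to the learner in round $t$ are therefore within $2p^t_i+\Delta^i_{t-1}$ of each other. Thus
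$$\Delta^i_t\le\Delta^i_{t-1}+\lambda b_t(2p^t_i+\Delta^i_{t-1}).$$
Summing over $i$ gives
$$2+\sum_i\Delta^i_t\le(1+\lambda b_t)\Big(2+\sum_i\Delta^i_{t-1}\Big),$$
which proves the first claim.

Next compare the $b$-run and the $b'$-run on the same sample. By Lemma 5.1(i), $\|a_t-a'_t\|_\infty\le\lambda\Delta_{t-1}$. So $\Delta_t\le(1+\lambda b_t)\Delta_{t-1}+\frac12|b_t-b'_t|$, which proves the second claim. ∎

For $B>0$ and a confidence parameter $\delta\in(0,1)$, define
$$\Gamma(B)=\sqrt{\frac{(1+\lambda B)^T\big(T\ln(1+BT^2m)+\ln(6/\delta)\big)}m}.\tag{6}$$

**Lemma 5.5** *Fix $B>0$ and a readout $\psi$. With probability at least $1-\delta/2$, every $b\in[0,\infty)^T$ with $\sum_tb_t\le BT$ satisfies*
$$|G_{\ell_{b,\psi}}(S)|\le16\,\Gamma(B).$$

**Proof:** Let $K=(1+\lambda B)^T$ and $\Gamma=\Gamma(B)$. We may assume $\Gamma\le1$. By the inequality of arithmetic and geometric means, $K(b)\le K$ for all the vectors $b$ in question.

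At most $(1+BT^2m)^T$ of these vectors have all their coordinates in $\frac1{Tm}\mathbb Z$. For each such vector, Lemma 5.4 lets us apply Lemma 3.2 with $2\kappa+1\le4K$ and $\tau=\sqrt{200}\,\Gamma$. The failure probabilities sum to at most $\delta/2$.

Round an arbitrary $b$ down to this grid. By Lemma 5.4, $\ell_{b,\psi}$ changes by at most $K/(2m)$. So $G_{\ell_{b,\psi}}(S)$ changes by at most $K/m\le\Gamma^2\le\Gamma$. Finally, $\sqrt{200}+1<16$. ∎

**Note 5.6** Let $\psi_0(v)=\sigma(v_1+\dots+v_T)$. If the step sizes $\alpha=(\alpha_1,\dots,\alpha_T)$ chosen on $S$ are finite, then $c(H_T,z)=\ell_{\alpha,\psi_0}(S,z)$. Since Lemma 5.5 is uniform in $b$, it bounds the generalization error whenever the average step size is at most $B$. It does not matter which rule selected the steps.

### 5.4 Very large step sizes

Without weakness, the step sizes are unbounded. However, a very large step means that the current hypothesis is almost exact on every training example. The weights then hardly move for the rest of the run. We draw the line at
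$$B_0=8\ln m+5+2T\ln(2+4\lambda T).\tag{7}$$
Since $1+\lambda B_0\le(1+2\lambda T)e^{B_0/(2T)}$, we have
$$m2^Te^{-B_0}(1+\lambda B_0)^T\le m(2+4\lambda T)^Te^{-B_0/2}\le\tfrac18.\tag{8}$$
Writing $v_+=\max\{v,0\}$, we define a second readout,
$$\psi_1(v)=\min\Big\{1,\ (v_1+\dots+v_{T-1}-\ln m)_++(v_T+\tfrac38)_+\Big\}.$$

**Lemma 5.7** *Suppose that, in the run of AdaBoost on $S$, some step size exceeds $B_0$ (it may be infinite). Then there is $b\in[0,B_0]^T$ such that*
$$\ell_{b,\psi_1}(S,z_i)=0\quad\text{for all }i,\qquad c(H_T,z)\le8\,\ell_{b,\psi_1}(S,z)\quad\text{for all }z\in\mathcal Z.$$

**Proof:** Let $t$ be the first round with $\alpha_t>B_0$, so that $\epsilon_t<e^{-B_0}$. Put
$$M=m2^T,\qquad u_s=\max_ia_s(z_i),\qquad r_j=Me^{-B_0}(1+\lambda B_0)^j.$$
By (4), $u_s\le M\epsilon_s$, and in particular $u_t\le r_0$. By (8), $r_j\le\frac18$ for $j\le T$. We claim that, in every executed round $s=t+j$,
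$$\|h_s-h_t\|_\infty\le r_j-r_0.\tag{9}$$

This is clear for $j=0$. Suppose it holds for $j$ and round $s+1$ is executed. Then $0<u_s\le r_j$ and $\alpha_s\le\ln(1/\epsilon_s)\le\ln(M/u_s)$. The function $u\ln(M/u)$ increases on $(0,1]$, since $M\ge4$. By Lemma 5.1(i),
$$\|p^{s+1}-p^s\|\le\alpha_su_s\le r_j\ln(M/r_j)\le r_jB_0.$$
Hence $\|h_{s+1}-h_s\|_\infty\le\lambda B_0r_j=r_{j+1}-r_j$. This proves (9).

Now take $b=(\alpha_1,\dots,\alpha_{t-1},0,\dots,0,1)$, with $T-t$ zeros. The $b$-run follows AdaBoost for $t-1$ rounds, and its hypothesis in round $T$ is $h_t$. In terms of the run of AdaBoost, therefore,
$$\ell_{b,\psi_1}(S,z)=\min\Big\{1,\ (F_{t-1}(z)-\ln m)_++(a_t(z)-\tfrac18)_+\Big\}.$$
This vanishes on the training examples, by (4) and because $u_t\le\frac18$.

It remains to show that $c(H_T,z)=0$ whenever $\ell_{b,\psi_1}(S,z)<\frac18$. For such $z$, we have $F_{t-1}(z)<\ln m+\frac18$ and $a_t(z)<\frac14$. By (9), $a_s(z)<\frac38$ in all executed rounds $s\ge t$. If AdaBoost halts with $\epsilon_s=0$, then the rounding of $h_s$ is correct at $z$. Otherwise,
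$$F_T(z)\le\ln m+\tfrac18-\tfrac18B_0\le-\tfrac12,$$
and so $\sigma(F_T(z))=0$. ∎

### 5.5 Main theorem

We write $\mathrm{gen}(S)=|\mathrm{Err}_D(H_T)-\mathrm{Err}_S(H_T)|$.

**Theorem 5.8** *Run AdaBoost for $T$ rounds on $S\sim D^m$ with a $\lambda$-$L_1$-stable learner $A$, and let $\delta\in(0,1)$.*

*(a) For every $D$, every $m\ge2$ and every $T\ge1$, with probability at least $1-\delta$,*
$$\mathrm{gen}(S)\le128\sqrt{\frac{(1+\lambda B_0)^T\big(T\ln(1+B_0T^2m)+\ln(6/\delta)\big)}m},$$
*where $B_0=8\ln m+5+2T\ln(2+4\lambda T)$.*

*Suppose in addition that $0<\epsilon<W=\mathrm{Weak}_D(A)$, and let $\delta_m=\exp(-m(W-\epsilon)^2/2)$. Then, for all sufficiently large $m$, the following hold for all $T$.*

*(b) AdaBoost is $(\beta,\delta_m)$-stable, where*
$$\beta=\frac3m(5\lambda+5)^T\min\left\{2^{T/\epsilon},\ 2^{T(T-1)/2}\epsilon^{-T}\right\}.$$
*With probability at least $1-\delta-\delta_m$, $\mathrm{gen}(S)$ is at most the quantity (3) for this $\beta$.*

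*(c) With probability at least $1-\delta-\delta_m$,*
$$\mathrm{gen}(S)\le16\sqrt{\frac{(1+\lambda/\epsilon)^T\big(T\ln(1+T^2m/\epsilon)+\ln(6/\delta)\big)}m}.$$

**Proof of (a):** Apply Lemma 5.5 with $B=B_0$ to both $\psi_0$ and $\psi_1$. With probability at least $1-\delta$, both conclusions hold.

If all step sizes are at most $B_0$, then $\mathrm{gen}(S)\le16\,\Gamma(B_0)$ by Note 5.6. Otherwise, take $b$ from Lemma 5.7. Then $\mathrm{Err}_S(H_T)=0$, and
$$\mathrm{Err}_D(H_T)\le8\,\mathbf E_{z\sim D}\,\ell_{b,\psi_1}(S,z)=8\,G_{\ell_{b,\psi_1}}(S)\le128\,\Gamma(B_0).\qquad□$$

**Proof of (b):** By Lemma 4.2, $S$ is $\epsilon$-good with probability at least $1-\delta_m$. By Lemmas 5.2 and 5.3, changing $j$ examples of an $\epsilon$-good sample moves the output by at most $j\beta$. The case $j=1$ is the stability claim.

The general case says that AdaBoost, restricted to $\epsilon$-good samples, is $\beta$-Lipschitz in the Hamming metric. Lemma 2.4 extends this restriction to an algorithm that is $\beta$-stable at every $S\in\mathcal Z^m$. We apply Theorem 3.1 to the extension, which agrees with AdaBoost with probability at least $1-\delta_m$. □

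**Proof of (c):** On an $\epsilon$-good sample, (5) gives $\sum_t\alpha_t\le T/\epsilon$. Apply Lemma 4.2, Lemma 5.5 with $B=1/\epsilon$, and Note 5.6. ∎

With $\epsilon=W/2$, part (b) has the same hypotheses and the same exceptional probability as [10, Theorem 5.8], and $m\beta=2^{O(T)}$. Part (a) has the following consequence.

**Corollary 5.9** *For each $\eta\in(0,1)$ there is $m_0$ such that the following holds for all $m\ge m_0$ and $\lambda\ge1$. If*
$$T\le(1-\eta)\frac{\ln m}{\ln(\lambda\ln m)},$$
*then, for every $\lambda$-$L_1$-stable learner and every $D$, we have $\mathrm{gen}(S)\le m^{-\eta/3}$ with probability at least $1-1/m$.*

**Proof:** Let $L=\ln m\ge6$. Then $T\le L$, and $\ln(2+4\lambda T)\le\ln(6\lambda L)\le2\ln(\lambda L)$. So $B_0\le13L$, and
$$(1+\lambda B_0)^T\le(14\lambda L)^T\le m^{1-\eta}14^{L/\ln L}=m^{1-\eta+o(1)}.$$
Apply Theorem 5.8(a) with $\delta=1/m$. ∎

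## 6 Lower bounds

We show in Section 6.1 that Theorem 5.8(b) has the right growth rate, and in Section 6.2 that Corollary 5.9 has the right threshold. In both constructions every label is 0, and the learner looks only at the marginal of its input on $\mathcal X$. We identify $x$ with $(x,0)$, so that $a_t=h_t$.

### 6.1 The stability constant

**Theorem 6.1** *For every integer $k\ge7$, there are a distribution $D$ and a $10$-$L_1$-stable learner $A$, with $\mathrm{Weak}_D(A)=1/k$, that have the following property. Let*
$$\gamma_t=k2^{t-4}\quad(t\le k),\qquad\gamma_t=2^{k-3}\quad(t>k).$$
*For each fixed $T$, with probability tending to 1 as $m\to\infty$, AdaBoost is not $\beta$-stable at $S$ for any $\beta<\frac1m\prod_{t<T}\gamma_t$.*

We compare this with Theorem 5.8(b) for $\lambda=10$ and $\epsilon=1/(k+1)$. For $T\le k+1$, the product above is $(k/16)^{T-1}2^{T(T-1)/2}$, and the two bounds agree up to a factor $k\,2^{O(T)}$. As $T\to\infty$, the lower bound grows by $2^k/8$ per round, and the upper bound by $110\cdot2^k$. The case $T=2$, $k\to\infty$ shows that part (b) needs weakness.

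**Proof:** Let $\mathcal X=\{1,\dots,k\}\cup\{u,x_*\}$, and let $D$ be uniform on $[k]=\{1,\dots,k\}$.

*The learner.* For $j\in[k]$, consider the sets of distributions
$$R_0=\{p:\ p(l)\le\tfrac15\ \text{for all }l\in[k]\},\qquad R_j=\{p:\ p(j)\ge\tfrac25,\ p(l)\le\tfrac3{10}\ \text{for all }l\in[k]\setminus\{j\}\}.$$
Any two of these regions are at distance at least $\frac15$. The *marked point* of $R_j$ is $j+1$ for $0\le j<k$, and 1 for $j=k$. Let $s(p)=\min\{p(u),\frac12\}$ on $R_0$, and $s(p)=|\frac12-p(j)|$ on $R_j$.

On these regions, let $f_p$ equal 1 at the marked point, $\frac12+s(p)$ at $x_*$, and $s(p)$ elsewhere. This is 5-Lipschitz in $p$ on the union of the regions. Extend it by the formula of Lemma 2.4 with $\lambda=10$.

Any $p$ is at distance less than $\frac1{10}$ from at most one region. Hence every $f_p$ equals 1 somewhere on $[k]$. Also, $f_D$ restricted to $[k]$ is the indicator of the point 1. So, for $m\ge k$, $\mathrm{Err}_S(\mathcal H_m)$ lies between $\min_{l\in[k]}\mu_S(l)$ and $\mu_S(1)$. It follows that $\mathrm{Weak}_D(A)=1/k$.

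*One round.* Suppose $p^t$ lies in a region with marked point $j_t$. Let $w_t=p^t(j_t)$ and $s_t=s(p^t)$. Then $\epsilon_t=w_t(1-s_t)+s_t$. If $0<\epsilon_t\le\frac12$, the odds of $j_t$ under $p^{t+1}$ are
$$\frac{w_t}{1-w_t}e^{\alpha_t(1-s_t)}=e^{-\alpha_ts_t}\frac{w_t(1-s_t)}{w_t(1-s_t)+s_t}\le\frac{w_t}{w_t+s_t},$$
with equality when $s_t=0$. Provided that $p^{t+1}\in R_{j_t}$, we conclude that
$$s_{t+1}\ge\frac{s_t}{4w_t+2s_t},\qquad\text{and}\qquad s_{t+1}=0\ \text{ if }s_t=0.\tag{10}$$

*The run from $p^1=D$.* We claim that in this run the marked points cycle through $[k]$, with $s_t=0$, $w_t\le\frac17$, and all weights at most $\frac12$. This holds for $t=1$. If it holds through round $t$, then round $t$ gives weight $\frac12$ to $j_t$ and multiplies the other weights by $1/(2(1-w_t))\le\frac7{12}$. Thus $p^{t+1}$ satisfies the inequalities defining $R_{j_t}$ strictly, and $s_{t+1}=0$. Moreover,
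$$w_{t+1}\le\tfrac1k\left(\tfrac7{12}\right)^t\quad(t<k),\qquad w_{t+1}\le\tfrac12\left(\tfrac7{12}\right)^{k-1}\quad(t\ge k).$$
Both bounds are at most $\frac17$, which proves the claim.

Over any $k$ consecutive rounds, the $w_t$ therefore sum to at most $\frac{12}{5k}+\frac k2(\frac7{12})^{k-1}<\frac12$. So the product of the factors $1-w_t$ over these rounds exceeds $\frac12$. This improves our estimates to $w_t<2^{2-t}/k$ for $t\le k$, and $w_t<2^{1-k}$ for $t>k$. Hence
$$4w_t+2s_t<1/\gamma_t,\qquad\alpha_t>1.\tag{11}$$

*The runs from $S$ and $S'$.* Let $S'$ be $S$ with its first example replaced by $u$. As $m\to\infty$, both $\mu_S$ and $\mu_{S'}$ converge to $D$ in probability. The first $T$ rounds depend continuously on $p^1$ near $D$. So, with probability tending to 1, both runs visit the same regions as the run from $D$, and both satisfy (11).

On $S$ we have $s_1=0$. By (10), all $s_t$ vanish, and $H_T(x_*)=\frac12$. On $S'$ we have $s_1=1/m$. By (10) and (11), $s_T\ge\frac1m\prod_{t<T}\gamma_t$. The output on $S'$ takes the value $\sigma(\sum_t\alpha_ts_t)\ge\frac12+s_T$ at $x_*$. ∎

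### 6.2 The number of rounds

**Theorem 6.2** *Let $\lambda_0=20000$ and $\eta>0$. For all sufficiently large $m$ (depending only on $\eta$) and every $\lambda\ge\lambda_0$, there are a noiseless distribution $D$ and a $\lambda$-$L_1$-stable learner with the following property. With probability $1-e^{-\Omega(m)}$, we have $\mathrm{Err}_S(H_T)=0$ and $\mathrm{Err}_D(H_T)\ge\frac12$ for every*
$$T\ge(1+\eta)\frac{\ln m}{\ln(\lambda\ln m)}+5.$$

The learner will write a faint signature of the sample into its errors. When the signature has strength $s$, the step size is about $\ln(1/s)$. AdaBoost then copies the signature into the weights with strength about $s\ln(1/s)$, where the learner reads it and strengthens it again.

**Proof:** A point $x\in\mathcal X$ consists of a *cell* $\nu(x)\in[2m]$ and a bit $c_J(x)$ for each $J\subseteq[2m]$. Let $D$ be uniform on $\mathcal X$. Let $J(S)$ be the set of cells occupied by $S$, and let $n=\lceil m/3\rceil$.

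*Typical samples.* Write $J=J(S)$. We call $S$ *typical* if the following hold.

1. Its points are distinct.
2. Each value of $c_J$ occurs at least $n$ times in $S$. We match the first $n$ points of each kind, in order, to form disjoint pairs $(x,x')$ with $c_J(x)=1$ and $c_J(x')=0$.
3. For every $J'\ne J$ with $|J\triangle J'|\le m/500$, at least $n/2$ of these pairs satisfy $c_{J'}(x)\le c_{J'}(x')$.

Condition 1 fails with probability at most $m^2/|\mathcal X|$. Given the cells, all the bits are independent and unbiased. So Condition 2 fails with probability $e^{-\Omega(m)}$, by Hoeffding's inequality [9].

Now condition also on the bits $c_J$. For fixed $J'\ne J$, the pairs satisfy the inequality in Condition 3 independently, each with probability $\frac34$. Fewer than half do so with probability at most $e^{-n/8}\le e^{-m/24}$. There are at most $(1000e)^{m/500}\le e^{m/60}$ relevant sets $J'$. Hence $S$ is typical with probability $1-e^{-\Omega(m)}$.

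*The learner.* Let $\Lambda=\lambda/\lambda_0\ge1$ and $\zeta=e^{-m}$, and put
$$s(\theta)=\min\left\{\Lambda(\theta+\tfrac1m),\ \tfrac14,\ (\tfrac12-\theta)_+\right\}.$$
For typical $S$ with $J=J(S)$, and for $\theta\in[0,2]$, let $p_{S,\theta}=\mu_S[\theta c_J]$. On this input, the learner is to return
$$h_{S,\theta}(x)=\begin{cases}\zeta+s(\theta)c_J(x)&\text{if }\nu(x)\in J,\\ \min\{1,2\theta\}&\text{if }\nu(x)\notin J.\end{cases}$$
We show that this assignment is $\lambda$-Lipschitz. It is then well defined, and Lemma 2.4 extends it to a $\lambda$-$L_1$-stable learner.

Take $p=p_{S,\theta}$ and $p'=p_{S',\theta'}$ with $\theta\ge\theta'$. Let $h,h'$ be the assigned hypotheses, $J'=J(S')$, and $d=\|p-p'\|$. Every nonzero weight in $p$ or $p'$ is at least $1/(8m)$.

For one of the pairs $(x,x')$ of $S$, let $r=\theta'(c_{J'}(x)-c_{J'}(x'))$. We claim that
$$|p(x)-p'(x)|+|p(x')-p'(x')|\ge\frac{\min\{1,|\theta-r|\}}{8m}.\tag{12}$$
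This is clear if $x$ or $x'$ is missing from $S'$. Otherwise, $\ln(p(x)/p(x'))=\theta$ and $\ln(p'(x)/p'(x'))=r$. Then (12) holds because the logarithm is $8m$-Lipschitz on $[1/(8m),1]$.

If $J=J'$, then $r=\theta'$ for all $n$ pairs, and (12) gives $d\ge(\theta-\theta')/48$. Hence
$$\|h-h'\|_\infty\le2\Lambda(\theta-\theta')\le96\Lambda d.$$

If $J\ne J'$, the supports differ, so $d\ge1/(8m)$. When $|J\triangle J'|\le m/500$, at least $n/2$ pairs have $r\le0$, and (12) gives $d\ge\theta/96$. When $|J\triangle J'|>m/500$, more than $m/500$ points lie in exactly one support, and $d\ge1/4000\ge\theta/8000$. Both hypotheses take values in $[0,2\Lambda(\theta+1/m)]$. In either case, then,
$$\|h-h'\|_\infty\le2\Lambda(8000+8)d\le\lambda d.$$

*The run.* Fix a typical $S$. We show by induction that $p^t=p_{S,\theta_t}$ with $\theta_t\in[0,2]$, where $\theta_1=0$ and
$$\theta_{t+1}=\theta_t+\alpha_ts_t,\qquad s_t=s(\theta_t).$$
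The form of the update is immediate from the definition of $h_{S,\theta}$. The points with $c_J=1$ carry weight at least $\frac13$, so
$$\zeta+s_t/3\le\epsilon_t\le\zeta+s_t<1/(1+e).$$
Thus $1\le\alpha_t<\infty$. When $s_t>0$, we also have $\theta_t<\frac12$ and $\alpha_ts_t\le s_t\ln(3/s_t)\le3/e$. So $\theta_{t+1}\le2$, as required.

Let $L=\ln m$ and $\xi_t=-\ln(4\Lambda(\theta_t+1/m))$. The sequence $\xi_t$ is nonincreasing, and $\xi_1\le L$. Let $R$ be the number of rounds with $\xi_t>0$. In these rounds $s_t=\Lambda(\theta_t+1/m)$ and $\epsilon_t\le2s_t$, so $\alpha_t\ge\ln(1/(4s_t))=\xi_t$. Therefore
$$\xi_{t+1}=\xi_t-\ln(1+\Lambda\alpha_t)\le\xi_t-\ln\big(1+\Lambda\max\{1,\xi_t\}\big).$$

Let $L_0=L/(\ln L)^2$. Counting separately the rounds with $\xi_t\ge L_0$ and those with $0<\xi_t<L_0$, we get
$$R\le2+\frac L{\ln(\Lambda L_0)}+\frac{L_0}{\ln(1+\Lambda)}=2+(1+o(1))\frac L{\ln(\lambda L)}.$$
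The $o(1)$ is uniform in $\Lambda\ge1$, because $\ln(\Lambda L_0)=\ln(\lambda L)-O(\ln\ln L)$ and $\ln(\lambda L)=O(\ln(1+\Lambda)\ln L)$.

For $t>R$, we have $s_t=\min\{\frac14,(\frac12-\theta_t)_+\}$, so $\theta_{t+1}\ge\min\{\theta_t+\frac14,\frac12\}$. Hence $\theta_t\ge\frac12$ for all $t\ge R+3$. In those rounds $h_t$ equals $\zeta$ on the cells in $J$ and 1 elsewhere, and $\alpha_t=\ln\frac{1-\zeta}\zeta\ge m-1$.

*The output.* For large $m$, every $T$ in the statement satisfies $T\ge R+3$. If $\nu(x)\in J$, then every $V_t(x)$ is negative, and $V_T(x)\le-(m-1)(\frac12-\zeta)\le-\frac12$. So $H_T(x)=0$.

Suppose $\nu(x)\notin J$. Rounds with $\theta_t\ge\frac14$ have $V_t(x)\ge0$. There are at most $R+2=O(\ln m)$ other rounds. In each of them $s_t\ge1/m$, so $\alpha_t\le\ln(3m)$. Thus
$$F_T(x)\ge\frac{m-1}2-\frac{(R+2)\ln(3m)}2\ge\frac12,$$
and $H_T(x)=1$. The training error is therefore 0, and the true error is $1-|J|/(2m)\ge\frac12$. ∎

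## 7 Conclusions

Weakness plays different roles in the stability and in the generalization of AdaBoost. It is indispensable for stability. In the worst case, the stability constant grows like $2^{T^2/2}W^{-T}$ for about $1/W$ rounds, up to a factor $2^{O(T)}/W$, and then by a factor of order $2^{1/W}$ per round. Generalization needs only a stable learner, and it lasts for $(1\pm o(1))\ln m/\ln(\lambda\ln m)+O(1)$ rounds in the worst case.

Several questions remain. We do not know whether the base $1+\lambda/\epsilon$ in Theorem 5.8(c) is optimal. For fixed $T$, the bound in Theorem 5.8(a) exceeds $m^{-1/2}$ by a power of $\ln m$, which may be avoidable. Finally, the learner of Theorem 6.2 is artificial, depends on $m$, and requires $\lambda\ge\lambda_0$. Natural regularized learners may allow many more rounds.
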